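# A Short Proof of Non-Identifiability for Volume Preserving Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives an elementary proof of a theorem of Buchholz (2023): independent component analysis with volume preserving mixings in dimension $d$ is not identifiable when the auxiliary variable takes at most $d-2$ values. The original proof constructs a vector field in specially adapted local coordinates. We write the field down as a single determinant and read off its properties. The same formula yields Buchholz's counterexample to an earlier identifiability claim. It also removes the non-degeneracy assumption of the theorem and extends it to $d-1$ values, which is optimal.

## 1 Introduction

Independent Component Analysis (ICA) asks whether independent sources can be recovered from a mixture of them. For general nonlinear mixings they cannot (Hyvärinen & Pajunen, 1999). Two common remedies are to restrict the mixing and to observe it under several source distributions, indexed by an auxiliary variable. Under a non-degeneracy condition, $2d+1$ such distributions suffice in dimension $d$ (Hyvärinen et al., 2019). Related recent work studies when finitely many distributions determine a diffeomorphism or a vector field (Botvinick-Greenhouse & Yang, 2026; Nguyen & Malysheva, 2026).

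Yang et al. (2022) claimed that two distributions are enough if the mixing preserves volume. Buchholz (2023) refuted this with an example in dimension three (Lemma 3 there). He also proved the general result that $k\le d-2$ distributions are not enough, provided that the gradients of their densities are linearly independent at some point (Lemma 4 and Corollary 1 there). Following Buchholz et al. (2022), who treated a single distribution, the spurious solutions come from the flow of a vector field that preserves the volume and all $k$ densities. The difficulty lies in finding this field. The only earlier proof we know, in Appendix C.3 of Buchholz (2023), builds two successive charts and computes with differential forms.

The purpose of this note is to replace that construction by a formula whose verification needs only the product rule and the antisymmetry of the determinant. The tool is classical. The cross product of $d-1$ gradients is divergence free by an identity of Jacobi and Piola (see Evans, 2010, Section 8.1), and such fields are the equations of motion of Nambu mechanics (Nambu, 1973; Takhtajan, 1994). Our contribution is the observation that the theorem follows when the $d-1$ functions are the densities, some linear functions, and one bump function. We prove the identity where it is used.

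Section 2 recalls the definitions, and Section 3 contains the complete proof. Section 4 gives further consequences of the formula, on which the proof does not depend.

**Notation** We write $\det(w_1,\dots,w_d)$ for the determinant with columns $w_i$, and $\mathrm{Div}\,X=\sum_i\partial_iX_i$ for the divergence. The pushforward of a measure $\mathbb P$ by a map $f$ is $f_*\mathbb P$. A box is a product of $d$ bounded open intervals.

## 2 Setting

We use the setting of Buchholz (2023). The auxiliary variable takes the values $j=1,\dots,k$, and the observations are

$$x=f(s),\qquad s\sim\mathbb P_j, \tag{1}$$

where $\mathbb P_j$ has a smooth density $p_j$ on $\mathbb R^d$. In ICA each $p_j$ is a product of one-dimensional densities, although Section 3 does not use this. The mixing $f$ belongs to the class $\mathcal F_{\rm vol}$ of smooth maps $\mathbb R^d\to\mathbb R^d$ that are diffeomorphisms onto their image and satisfy $|\det Df|=1$.

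The tolerated ambiguities form the set $\mathcal S_{\max}$ of maps

$$h(s)=\big(\eta_1(s_{\pi(1)}),\dots,\eta_d(s_{\pi(d)})\big), \tag{2}$$

where $\pi$ is a permutation and the $\eta_i$ are diffeomorphisms of $\mathbb R$.

**Definition 1.** ICA in $\mathcal F_{\rm vol}$ is *identifiable given the source distributions* if, whenever $f,g\in\mathcal F_{\rm vol}$ satisfy $f_*\mathbb P_j=g_*\mathbb P_j$ for all $j$, the map $g^{-1}\circ f$ agrees on $\Omega=\bigcup_j\mathrm{Supp}(\mathbb P_j)$ with an element of $\mathcal S_{\max}$.

If this property fails, then identifiability also fails when the source distributions are unknown.

## 3 Spurious solutions from a determinant

We look for a divergence free field that is orthogonal to every $\nabla p_j$. A determinant with gradients as columns provides both properties. A repeated column gives the orthogonality, and the symmetry of second derivatives makes the divergence vanish. The assumption $k\le d-2$ leaves a column free, and we use it to make the support compact.

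### 3.1 The vector field

**Theorem 1** (Lemma 4 in Buchholz (2023)). *Let $k\le d-2$, and let $p_1,\dots,p_k$ be smooth functions on $\mathbb R^d$ whose gradients are linearly independent at a point $s^*$. For every open neighbourhood $U$ of $s^*$ there is a smooth vector field $X$ with compact support in $U$ such that $X(s^*)\ne0$ and*

$$\mathrm{Div}\,X=0,\qquad \mathrm{Div}(p_jX)=X\cdot\nabla p_j=0\quad(1\le j\le k). \tag{3}$$

*Proof.* Complete the vectors $\nabla p_j(s^*)$ to a basis of $\mathbb R^d$ by adding $v_1,\dots,v_{d-k}$. Take a smooth function $\varphi$ with compact support in $U$ and $\nabla\varphi(s^*)=v_2$, for example $v_2\cdot s$ times a cutoff function. Define $X$ by

$$\boxed{\;w\cdot X=\det\big(w,\ \nabla\varphi,\ v_3,\dots,v_{d-k},\ \nabla p_1,\dots,\nabla p_k\big)\quad\text{for all }w\in\mathbb R^d.\;} \tag{4}$$

(The list $v_3,\dots,v_{d-k}$ is empty if $k=d-2$.) This field is smooth and vanishes outside the support of $\varphi$. The choice $w=v_1$ gives $X(s^*)\neq0$. The choice $w=\nabla p_j$ repeats a column and gives $X\cdot\nabla p_j=0$.

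Constant vectors are gradients of linear functions, so the columns after $w$ have the form $\nabla g_2,\dots,\nabla g_d$. Expanding the determinant over the permutations $\sigma$ of $\{1,\dots,d\}$, we get

$$\mathrm{Div}\,X=\sum_\sigma \mathrm{sgn}(\sigma)\,\partial_{\sigma(1)}\prod_{m=2}^d\partial_{\sigma(m)}g_m=\sum_{l=2}^d\sum_\sigma\mathrm{sgn}(\sigma)\,\big(\partial_{\sigma(1)}\partial_{\sigma(l)}g_l\big)\prod_{m\ne1,l}\partial_{\sigma(m)}g_m=0, \tag{5}$$

because, for fixed $l$, exchanging $\sigma(1)$ and $\sigma(l)$ reverses the sign of a term. Finally, $\mathrm{Div}(p_jX)=p_j\,\mathrm{Div}\,X+X\cdot\nabla p_j=0$. $\square$

### 3.2 Non-identifiability

The passage from a vector field to spurious solutions is the flow argument of Buchholz et al. (2022) and Buchholz (2023). We give it in full, including the check that the flow is not a tolerated ambiguity.

**Corollary 1** (Corollary 1 in Buchholz (2023)). *Let $1\le k\le d-2$, and let $p_1,\dots,p_k$ be smooth densities whose gradients are linearly independent at some point $s^*$. Then ICA in $\mathcal F_{\rm vol}$ is not identifiable given the source distributions.*

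*Proof.* Since $p_1\ge0$ and $\nabla p_1(s^*)\ne0$, we have $p_1(s^*)>0$. So there is a box $Q\subset\Omega$ containing $s^*$. Take $X$ from Theorem 1 with $U=Q$. As $X$ has compact support, its flow $\Phi_t$ exists for all $t$ and consists of diffeomorphisms of $\mathbb R^d$. Liouville's formula, the chain rule and (3) give

$$\partial_t\det D\Phi_t=\big((\mathrm{Div}\,X)\circ\Phi_t\big)\det D\Phi_t=0,\qquad \partial_t(p_j\circ\Phi_t)=(X\cdot\nabla p_j)\circ\Phi_t=0. \tag{6}$$

Hence $\det D\Phi_t=1$ and $p_j\circ\Phi_t=p_j$, so $(\Phi_t)_*\mathbb P_j=\mathbb P_j$. For any $g\in\mathcal F_{\rm vol}$, the mixing $f=g\circ\Phi_t\in\mathcal F_{\rm vol}$ therefore produces the same distributions as $g$.

Since $X(s^*)\ne0$, we can fix $t$ with $\Phi_t(s^*)\ne s^*$. Suppose that $g^{-1}\circ f=\Phi_t$ agrees on $Q$ with some $h\in\mathcal S_{\max}$. Then $h$ is the identity on the non-empty open set $Q\setminus\mathrm{Supp}\,X$, so the permutation in (2) is trivial. For each $i$, this set contains a point $s$ with $s_i=s_i^*$: move $s^*$ towards $\partial Q$ along another axis. Thus $\eta_i(s_i^*)=s_i^*$ for all $i$, contradicting $\Phi_t(s^*)\ne s^*$. $\square$

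### 3.3 Takeaway

The original proof has four steps. It turns the densities into local coordinates by the inverse function theorem. It replaces one coordinate by an integral of the volume density. It verifies with wedge products that the new chart preserves volume. Finally, it transports a planar divergence free field through this chart, using the formula for the divergence in curvilinear coordinates.

None of these steps is needed above, for a simple reason. Written in that chart, the field (4) is the planar field $(\partial_2\varphi,-\partial_1\varphi,0,\dots,0)$, which Buchholz (2023, Section 4) uses for the uniform distribution. But a Jacobian determinant is unchanged by a change of coordinates with determinant one. It can thus be evaluated in the original coordinates, and the chart never has to be constructed.

## 4 Further consequences of the formula

The calculation (5) shows that

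$$w\cdot X=\det(w,\nabla g_2,\dots,\nabla g_d) \tag{7}$$

defines a divergence free field for any smooth $g_2,\dots,g_d$. This field is orthogonal to each $\nabla g_m$. We now make other choices for these functions.

### 4.1 The counterexample to Theorem 1 in Yang et al. (2022)

Let $d=3$, and let $A$ be the diagonal matrix with pairwise different positive entries $a,b,c$. Consider $\mathbb P_1=\mathcal N(0,\mathrm{Id})$ and $\mathbb P_2=\mathcal N(0,A^{-1})$. Inserting $g_2=|s|^2/2$ and $g_3=s\cdot As/2$ in (7) gives

$$X(s)=s\times As=\big((c-b)s_2s_3,\ (a-c)s_1s_3,\ (b-a)s_1s_2\big)^\top. \tag{8}$$

This is the field in Buchholz's counterexample. It is also Euler's equation for a free rigid body, the motivating example of Nambu (1973).

**Lemma 1** (Lemma 3 in Buchholz (2023)). *The flow $\Phi_t$ of (8) exists for all times, is analytic, and preserves the volume, $\mathbb P_1$ and $\mathbb P_2$. Moreover, $\Phi_t\notin\mathcal S_{\max}$ for every $t\neq0$.*

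The proof is in Appendix A.1.

### 4.2 The optimal number of distributions

Formula (4) does not require the gradients to remain independent away from $s^*$, and this lets us drop the independence assumption altogether. For $k=d-1$ there is no free column, but a function of $p_1$ can serve as the bump function. The latter idea is in the spirit of the radius dependent rotations of Hyvärinen & Pajunen (1999).

**Proposition 1.** *Let $d\ge2$.*

1. *For any smooth product densities $p_1,\dots,p_k$ with $1\le k\le d-1$, ICA in $\mathcal F_{\rm vol}$ is not identifiable given the source distributions.*
2. *For the $d$ Gaussian product densities $p_j(s)\propto\exp(-|s|^2-s_j^2)$, $1\le j\le d$, it is identifiable given the source distributions.*

The proof is in Appendix A.2.

### 4.3 Takeaway

When the source distributions are known, the least number of smooth product densities that can identify a volume preserving mixing is exactly $d$. This is the value suggested by the parameter count in Section 4.3 of Buchholz (2023). We do not claim that every family of $d$ distributions suffices, or that $d$ suffice when they are unknown.

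## 5 Conclusion

The general non-identifiability theorem of Buchholz (2023) and his explicit counterexample both come from a cross product of gradients. This reduces the construction of spurious solutions to one determinant and one cancellation. It also determines how many distributions are needed before identifiability becomes possible.

## A Proofs

### A.1 Proof for Section 4.1

*Proof of Lemma 1.* The field has the form (7), so it is divergence free and its flow conserves $|s|^2$ and $s\cdot As$. Trajectories stay on spheres and thus exist for all times. The flow is analytic because $X$ is polynomial. The two densities are functions of the conserved quantities, so (6) shows that the volume and both measures are preserved.

Since $X$ is homogeneous of degree two, uniqueness for ordinary differential equations gives $\Phi_t(\lambda s)=\lambda\Phi_{\lambda t}(s)$. Fix $t\ne0$ and let $e_3=(0,0,1)^\top$. Differentiating in $s$, we obtain for small $\lambda\neq0$

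$$D\Phi_t(\lambda e_3)=D\Phi_{\lambda t}(e_3)=\mathrm{Id}+\lambda t\,DX(e_3)+O(\lambda^2). \tag{9}$$

The first row is $(1,\lambda t(c-b),0)+O(\lambda^2)$, which has at least two non-zero entries. This is impossible for a map of the form (2). $\square$

### A.2 Proof for Section 4.2

*Proof of Proposition 1.* For the first part, it suffices to find a box $Q\subset\Omega$ and a non-zero smooth field with compact support in $Q$ that satisfies (3). The flow argument in the proof of Corollary 1 then applies, since it uses only these properties and $d\ge2$.

Write $p_1(s)=\prod_iq_i(s_i)$ and choose $t_i$ with $q_i(t_i)>0$. Let $I_i$ be the component of $\{q_i>q_i(t_i)/2\}$ that contains $t_i$. This open interval is bounded because $q_i$ is integrable. Put $Q=\prod_iI_i\subset\Omega$ and $M=\max_{\overline Q}p_1$. At each point of $\partial Q$ some factor $q_i$ is at most half of its maximum on $\overline{I_i}$, so $p_1\le M/2$ on $\partial Q$. Hence

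$$U=\{s\in Q: p_1(s)>2M/3\} \tag{10}$$

is open and non-empty, and its closure is a compact subset of $Q$. Let $r$ be the largest rank of $(\nabla p_1,\dots,\nabla p_k)$ on $U$, and let it be attained at $s^*\in U$.

Suppose that $r\le d-2$. Select $r$ densities whose gradients are independent at $s^*$ (none if $r=0$), and form the field (4) from them, with $\varphi$ supported in $U$. It is divergence free and non-zero at $s^*$. At every point of $U$, any $\nabla p_j$ together with the $r$ selected gradients is a dependent family, by maximality of $r$. Thus $X\cdot\nabla p_j=0$ for all $j$, and (3) holds.

Otherwise $r=k=d-1$. Take a smooth function $\chi$ with $\chi=0$ on $(-\infty,2M/3]$ and $\chi'>0$ on $(2M/3,\infty)$. Set $\varphi=\chi\circ p_1$ on $Q$ and $\varphi=0$ elsewhere. This function is smooth with support in $\overline U$. Define

$$w\cdot X=\det(w,\nabla\varphi,\nabla p_2,\dots,\nabla p_{d-1}). \tag{11}$$

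The field is supported in $\overline U$ and is divergence free by (5). The vector $\nabla\varphi$ is everywhere a multiple of $\nabla p_1$, and the factor is non-zero at $s^*$. Therefore $X\cdot\nabla p_j=0$ for all $j$ and $X(s^*)\ne0$. This proves the first part.

For the second part, let $f,g\in\mathcal F_{\rm vol}$ satisfy $f_*\mathbb P_j=g_*\mathbb P_j$ for all $j$. The map $h=g^{-1}\circ f$ is defined on the open set $V=f^{-1}(g(\mathbb R^d))$, which is dense because $\mathbb P_1(V)=1$. On the open set $f(V)$ the continuous densities $p_j\circ f^{-1}$ and $p_j\circ g^{-1}$ coincide. Thus

$$|h(s)|^2+h_j(s)^2=|s|^2+s_j^2\qquad(s\in V,\ 1\le j\le d). \tag{12}$$

Summing over $j$ gives $|h(s)|=|s|$, and then $|h_j(s)|=|s_j|$. So $V$ is covered by the finitely many closed sets $\{s:f(s)=g(Es)\}$, where $E$ is diagonal with entries $\pm1$. By density these sets cover $\mathbb R^d$, and hence $V=\mathbb R^d$.

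By continuity, $h_j$ has constant sign on each of the half-spaces $\{s_j>0\}$ and $\{s_j<0\}$. It therefore equals one of $s_j$, $-s_j$, $|s_j|$ and $-|s_j|$. Smoothness excludes the last two, so $h\in\mathcal S_{\max}$. $\square$
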